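# Distribution-Free Inventory Management Without Duality: A Short Proof of Wagner's Theorem

Claude

*Autonomous unpublished manuscript*

We give an elementary proof of the main theorem of Wagner (2010) on online procurement of a perishable product. Ordering each period's break-even quantity has performance ratio $1+\max_i s_i/(r_i-c_i)$ when an additive constant is allowed, and every other demand-independent order vector has an unbounded ratio when it is not. These are the senses in which the two assertions were originally proved, and we show that the qualifications are necessary. The proof evaluates one inequality at the two ends of a half-line and uses no linear programming. For a durable product with zero fixed ordering costs and an unknown horizon, the same argument shows that ordering the previous period's demand is best-possible and gives its exact ratio. The lower bounds published for that ratio are false in general, and we correct them.

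*Key words:* inventory theory; online optimization; competitive analysis; performance ratio

*MSC2000 subject classification:* Primary: 90B05; secondary: 90C47

## 1. Introduction

In this paper, we revisit two inventory problems posed by Wagner [8]. A firm orders a single product in each period before seeing demand, about which nothing is known in advance. Either the product perishes and unmet demand is lost, or the product can be stored and unmet demand is backlogged. A strategy is judged by its worst-case relative shortfall from the optimal offline profit.

Ordering without a demand distribution goes back to Scarf [5], who assumed a known mean and variance. Perakis and Roels [4] minimize regret under several kinds of partial information. Comparison with an offline optimum comes from Sleator and Tarjan [6]; see Borodin and El-Yaniv [2] for the general theory. Ball and Queyranne [1] apply it to booking control, and van den Heuvel and Wagelmans [7] apply it to lot sizing. The work closest to ours is [8] itself and its cost-minimization companion [9], both of which rely on linear-fractional programming and duality. We know of no other proof of the results in [8].

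### 1.1. Contributions

Our first contribution is a direct proof of the main result for perishable products, [8, Theorem 3.2], including its single-period case. The original argument converts two fractional programs to linear programs, analyzes their duals, and then partitions the periods according to profitability. We omit all of these steps. The upper bound follows by discarding the online revenue. The lower bound and uniqueness are the two limits of a single inequality.

The statement needs some care, because [8] defines the performance ratio in two ways. It computes the ratio with an additive constant, and it proves uniqueness without one, for a given order vector. We prove both assertions for all data allowed there, and we add that no online strategy has a smaller ratio. We also determine when the stronger readings fail.

Our second contribution concerns durable products with zero fixed ordering costs, [8, Theorems 4.1 and 4.2]. We prove optimality when the guarantee must hold wherever the horizon ends, and we find the exact ratio, which implies the published upper bounds. We do not prove the published lower bounds, because they are false; §4.3 gives counterexamples.

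The models, the metric, and the strategies are Wagner's. So are the test demands concentrated in one period, which appear in [8, Lemmas 3.1 and 3.2]. Serving each demand from its cheapest earlier period is a classical rule of production planning (Johnson [3]), and ending the input at an unfavorable moment is a standard adversary argument [2]. No result from these sources is used in our proofs.

**Outline of this paper.** We state the models and the metric in §2. We treat perishable products in §3 and durable products in §4, numbering each theorem as its counterpart in [8]. We mention open directions in §5.

## 2. Preliminaries

### 2.1. Notation

Vectors are in boldface, $\mathbf e_j$ is the $j$th unit vector, and $\mathbf x'\mathbf y$ is the inner product. We write $x^+=\max\{x,0\}$ and $x^-=\max\{-x,0\}$. We set $\delta(x)=1$ for $x>0$ and $\delta(0)=0$.

### 2.2. The models

Period $i=1,\dots,n$ has demand $d_i\ge0$ and order $q_i\ge0$. Its unit revenue $r_i$, unit ordering cost $c_i$, holding cost $h_i$, and shortage cost $s_i$ are positive, with $r_i>c_i$. Its fixed ordering cost is $K_i\ge0$. The *margin* and the *break-even quantity* are
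$$m_i=r_i-c_i,\qquad b_i=K_i/m_i .$$

For a perishable product, the profit is $\sum_i f_i(q_i,d_i)$, where
$$f_i(q,d)=r_i\min\{q,d\}-h_i(q-d)^+-s_i(d-q)^+-c_iq-K_i\delta(q). \tag{1}$$

For a durable product, let $I_0=0$ and $I_i=I_{i-1}+q_i-d_i$. The profit is
$$\sum_i\Big(r_i\min\{q_i+I_{i-1}^+,\,d_i+I_{i-1}^-\}-h_iI_i^+-s_iI_i^--c_iq_i-K_i\delta(q_i)\Big). \tag{2}$$

### 2.3. Online and offline problems

An *online strategy* is a deterministic rule that chooses $q_i$ knowing only the demands $d_1,\dots,d_{i-1}$. An *order vector* is an online strategy whose orders do not depend on demand. Let $Z(\mathbf d)$ be the online profit and $Z^*(\mathbf d)$ the optimal profit when $\mathbf d$ is known in advance.

Call $\mathbf d$ *admissible* if $Z^*(\mathbf d)>0$. This is how Assumption 2.4 of [8] is used there. Read literally, that assumption makes every nonzero demand admissible. In the perishable model this is the special case $\mathbf K=\mathbf 0$, which our results include.

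A strategy has the *guarantee* $(\rho,\beta)$ if
$$-Z(\mathbf d)\le(\rho-1)Z^*(\mathbf d)+\beta\qquad\text{for all admissible }\mathbf d. \tag{3}$$
Its *performance ratio* is the infimum of the $\rho\ge0$ for which (3) holds with some constant $\beta$. Its *strict ratio* is the same infimum with $\beta=0$, namely $\sup\,(Z^*-Z)/Z^*$. These are Definitions (5) and (4) of [8], respectively. The strict ratio is never smaller than the performance ratio.

## 3. Perishable products with lost sales

### 3.1. Single period analysis

Since $q=\min\{q,d\}+(q-d)^+$, we can write (1) as
$$f_i(q,d)=m_i\min\{q,d\}-K_i\delta(q)-(c_i+h_i)(q-d)^+-s_i(d-q)^+. \tag{4}$$

**Lemma 3.1.**

(i) *If $d>b_i$, then $\max_q f_i(q,d)=m_i(d-b_i)$.*

(ii) *If $d\le b_i$, then $\max_q f_i(q,d)\le0$, with equality for $d=0$ and $d=b_i$.*

(iii) *If $q\ne b_i$, then $f_i(q,b_i)<0$.*

**Proof of Lemma 3.1.** The first two terms of (4) sum to at most $m_i(d-b_i)\delta(q)$, with equality at $q=d$. The last two sum to zero at $q=d$ and to a negative number otherwise. All three claims follow. □

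**Theorem 3.1.** *For $n=1$, the order $q=b$ has strict ratio $1+s/m$. Every other order has an infinite strict ratio.*

**Proof of Theorem 3.1.** By Lemma 3.1, the admissible demands are $d>b$, and $Z^*(d)=m(d-b)$. For $q=b$, (4) gives $Z(d)=-s(d-b)=-(s/m)Z^*(d)$. For $q\ne b$, letting $d\downarrow b$ gives $Z^*(d)\downarrow0$ and $Z(d)\to f(q,b)<0$. □

### 3.2. Multiple period analysis

We now come to the main theorem. Let $\sigma=\max_{1\le i\le n}s_i/m_i$.

**Theorem 3.2.**

(a) *The order vector $\mathbf b$ has performance ratio $1+\sigma$, and no online strategy has a smaller one. If $\mathbf K=\mathbf0$, its strict ratio is also $1+\sigma$.*

(b) *Every order vector $\mathbf q\ne\mathbf b$ has an infinite strict ratio. More generally, so does every online strategy that, for some $j$, orders $q_j\neq b_j$ after seeing $d_1=\dots=d_{j-1}=0$.*

**Proof of Theorem 3.2.** By (4), ordering $d_i$ in each period earns at least $\mathbf m'\mathbf d-\sum_iK_i$, so $\mathbf m'\mathbf d\le Z^*(\mathbf d)+\sum_iK_i$. Also by (4), any orders $\mathbf q$ satisfy
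$$-Z(\mathbf d)\le\mathbf s'\mathbf d+\sum_i\big((c_i+h_i)q_i+K_i\big)\le\sigma Z^*(\mathbf d)+\sum_i\big((c_i+h_i)q_i+(1+\sigma)K_i\big). \tag{5}$$
For $\mathbf q=\mathbf b$ the last sum is a constant, and it is zero if $\mathbf K=\mathbf0$. This proves the upper bounds in (a).

Now take any online strategy with a guarantee $(\rho,\beta)$. Fix $j$, and let $x$ be its order in period $j$ after only zero demands. Present $\mathbf d=t\mathbf e_j$ with $t>b_j$. By Lemma 3.1, $Z^*(\mathbf d)=m_j(t-b_j)>0$ and $Z(\mathbf d)\le f_j(x,t)$. Hence
$$-f_j(x,t)\le(\rho-1)\,m_j(t-b_j)+\beta\qquad\text{for all }t>b_j. \tag{6}$$

Divide (6) by $t$ and let $t\to\infty$. By (4), this gives $s_j\le(\rho-1)m_j$. As $j$ is arbitrary, $\rho\ge1+\sigma$, which completes (a).

If $\beta=0$, let $t\downarrow b_j$ in (6) instead. This gives $f_j(x,b_j)\ge0$, so $x=b_j$ by Lemma 3.1(iii). This proves (b). □

### 3.3. The qualifications are necessary

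The proof is complete. The next result serves only to show that our formulation gives nothing away.

**Proposition 3.1.**

(i) *Every order vector has performance ratio $1+\sigma$.*

(ii) *If $n\ge2$ and $\mathbf K\ne\mathbf0$, every online strategy has an infinite strict ratio.*

(iii) *If $n\ge2$ and $\mathbf K=\mathbf0$, the strategy that orders $q_2=d_1$ and nothing else has a finite strict ratio.*

**Proof of Proposition 3.1.** Part (i) follows from (5) and Theorem 3.2(a).

For (ii), choose $i$ with $K_i>0$ and $j\ne i$. Set $d_j=b_j+\varepsilon$ and $d_l=0$ for $l\ne i,j$. When period $i$ is reached, set $d_i=0$ if the strategy orders and $d_i=b_i$ if it does not. By Lemma 3.1, $Z^*=m_j\varepsilon$, and the offline profit in period $i$ is zero. The strategy loses at least $\min\{K_i,s_ib_i\}>0$ in that period and beats the offline profit in no period. Thus $(Z^*-Z)/Z^*\ge\min\{K_i,s_ib_i\}/(m_j\varepsilon)$. Let $\varepsilon\downarrow0$.

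For (iii), combine (5) with $m_1d_1\le Z^*$ to obtain $-Z\le\big(\sigma+(c_2+h_2)/m_1\big)Z^*$. □

Thus uniqueness is false if an additive constant is allowed. The constant in Theorem 3.2(a) can be dropped exactly when $n=1$ or $\mathbf K=\mathbf0$. Finally, the assertion that all other online strategies, including those that react to demand, have an infinite strict ratio holds exactly when $n=1$ or $\mathbf K\ne\mathbf0$.

## 4. Durable products with backlogging

Throughout this section $\mathbf K=\mathbf0$, as in [8, Theorems 4.1 and 4.2]. The *lagged strategy* orders $q_1=0$ and $q_i=d_{i-1}$ for $i>1$. The least cost of having a unit on hand in period $i$, and the resulting margin, are
$$\gamma_i=\min_{j\le i}\,(c_j+h_j+\dots+h_{i-1}),\qquad u_i=r_i-\gamma_i\ge m_i .$$

The online player in [8] is not told the horizon, and the proof of Lemma 4.4 there accordingly requires a guarantee wherever the input may end. We define the ratio *over horizons at most $n$* by requiring (3) for each horizon $k\le n$.

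### 4.1. A best-possible online strategy

Let $\tau=\max_{1\le i\le n}s_i/u_i$.

**Theorem 4.1.** *Suppose $\mathbf K=\mathbf0$.*

(a) *At each horizon $k\le n$, the lagged strategy has strict ratio at most $1+\tau$.*

(b) *At horizon $k$, every online strategy has performance ratio at least $1+s_k/u_k$.*

*Consequently, over horizons at most $n$, the lagged strategy is best-possible, and both of its ratios equal $1+\tau$.*

**Proof of Theorem 4.1.** Fix the horizon $k$. Buying each $d_i$ in a period that attains $\gamma_i$ and holding it until period $i$ creates no backlog and earns $\mathbf u'\mathbf d$. Hence $Z^*(\mathbf d)\ge\mathbf u'\mathbf d$. The lagged strategy has $I_i=-d_i$ and sells each order on arrival, so
$$-Z(\mathbf d)=\mathbf s'\mathbf d-\sum_{i=2}^km_id_{i-1}\le\mathbf s'\mathbf d\le\tau\,\mathbf u'\mathbf d\le\tau Z^*(\mathbf d).$$
This proves (a).

For (b), present $\mathbf d=t\mathbf e_k$ with $t>0$. A plan that orders $Q$ units in total sells $\min\{Q,t\}$ units, all in period $k$, and pays at least $\gamma_k$ for each. Its profit is therefore at most
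$$u_k\min\{Q,t\}-s_k(t-Q)^+. \tag{7}$$
Together with $Z^*\ge\mathbf u'\mathbf d$, this gives $Z^*(\mathbf d)=u_kt$. For an online strategy, $Q$ does not depend on $t$. Substituting (7) into (3), dividing by $t$, and letting $t\to\infty$ gives $s_k\le(\rho-1)u_k$. □

### 4.2. The asymptotic case

**Theorem 4.2.** *Suppose $\mathbf K=\mathbf0$ and $(r_i,c_i,s_i,h_i)=\theta^i(r,c,s,h)$ with $0<\theta<1$. At every horizon, and hence asymptotically, the lagged strategy is best-possible, and both of its ratios equal $1+s/(r-c)$.*

**Proof of Theorem 4.2.** The $c_i$ decrease, so $\gamma_i=c_i$ and $s_i/u_i=s/(r-c)$ for all $i$. The two bounds of Theorem 4.1 therefore coincide. □

### 4.3. Comparison with the published bounds

Put $r_{n+1}=c_{n+1}=m_{n+1}=0$, and define
$$\tilde s_i=\sum_{j=i}^ns_j,\qquad \omega=\sum_{i=1}^n\max\{0,\;m_{i+1}-m_i-s_i,\;r_i+c_{i+1}-c_i-h_i\}.$$
Theorem 4.1 of [8] states that the ratio $\rho$ of the lagged strategy satisfies
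$$1+\max_i\frac{\tilde s_i}{m_i+\omega}\le\rho\le1+\max_i\frac{\tilde s_i}{m_i}. \tag{8}$$

If period $j$ attains $\gamma_i$, then $0\le u_i-m_i=\sum_{l=j}^{i-1}(c_{l+1}-c_l-h_l)\le\omega$. Hence
$$1+\max_i\frac{s_i}{m_i+\omega}\le1+\tau\le1+\max_i\frac{s_i}{m_i}.$$
So the upper bound in (8) holds, and over horizons at most $n$ both bounds hold with $s_i$ in place of $\tilde s_i$. Theorem 4.2 likewise implies the upper bound $1+s/((r-c)(1-\theta))$ of [8, Theorem 4.2].

**Remark 4.1.** The lower bound in (8) is false. Take $n=2$ and $(r_i,c_i,s_i,h_i)=(2,1,1,2)$ in both periods. Then $\omega=0$, and (8) asserts $\rho\ge3$. Theorem 4.1(a) gives $\rho\le2$ for either ratio, whether or not the horizon is fixed.

The lower bound in [8, Theorem 4.2] fails too. For $h\ge r$ it equals $1+s/((r-c)(1-\theta))$, which exceeds the true ratio. The cause is that [8, Lemma 4.3] treats the orders as constants, whereas the lagged orders grow with demand. The quantity $\tilde s_i$ is the loss per unit of a strategy that never orders.

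**Remark 4.2.** For general costs, optimality can fail if only one horizon is tested. Take $n=3$, $\mathbf c=(1,1,1)$, $\mathbf r=(2,2,12)$, $\mathbf s=(10,1,1)$, and any $\mathbf h>\mathbf 0$. On $\mathbf d=t\mathbf e_1$ the lagged strategy has $Z=-9t$, while $0<Z^*\le12t$, so its ratio is at least $7/4$. The strategy $(0,0,d_1+d_2)$ earns $10d_2-d_3$ on any demand, while $Z^*\ge11d_3$, so its strict ratio is at most $12/11$.

## 5. Future research

Two questions remain natural. The first is to find the best strategy for a durable product when the horizon and all costs are announced in advance; by Remark 4.2, it need not be the lagged strategy. The second, raised in [8], is to treat the hybrid models, such as a durable product with lost sales. The proofs above suggest first testing them on demands concentrated in a single period.
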